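\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}

\begin{document}
\title{The Price of Data Reuse for Quantile-wise Pessimism in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Reuse and Quantile-wise Pessimism}
\institute{}
\maketitle

\begin{abstract}
Quantile distortion makes an offline distributional critic pessimistic. It is calibrated by a one-step confidence bound of order $\sqrt{(\log S)/N}$, for $S$ states and $N$ samples per state-action pair. For scalar critics, such bounds remain valid when value iteration reuses its data. We show that this fails for quantile critics under greedy control. With $M$ atoms and $K$ sweeps, the necessary and sufficient shift of the quantile levels is $\sqrt{\min\{S,KM\}/N}$, up to logarithmic factors. With unlimited sweeps the order is exactly $\sqrt{S/N}$, even for distortions chosen with knowledge of the environment. The lower bounds hold with four actions, discount $1/2$ and any $M\ge4$. We obtain them from environments on which the iteration carries out an adaptive attack on its own dataset.
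\end{abstract}

\section{Introduction}

Distributional reinforcement learning (DRL) estimates the law of the return, often through $M$ of its quantiles \cite{Bellemare2017,Dabney2018}. In offline RL these estimates can serve as a certificate. If they lie below the true quantiles of the learned policy, its risk can be assessed before deployment.

CODAC \cite{Ma2021} pursues this kind of pessimism by lowering all quantiles of a state-action pair equally. Iwaki and Osogami \cite{Iwaki2026} proposed distorted distributional evaluation (DDE), which lowers each quantile by its own amount, and combined it with mean-maximizing control. Their Theorem~2 determines the amount. For a critic fixed in advance, a quantile of the empirical Bellman target errs by at most about $\epsilon_0/f$, where $f$ is the density of the target and
\begin{equation}\label{eq:eps0}
\epsilon_0=\sqrt{\frac{1}{2N}\log\frac{2SA}{\delta}} .
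\end{equation}
Here $S$ and $A$ count states and actions, $N$ is the number of samples of the pair, and $\delta$ is the failure probability.

The critic of an offline algorithm is not fixed in advance, since every sweep uses the same data. For scalar critics this dependence is harmless. The absorbing-state argument of Agarwal et al.\ \cite{Agarwal2020} removes it at a logarithmic cost, and Li et al.\ \cite{Li2024} do the same for pessimistic value iteration. One would expect the bound of \cite{Iwaki2026} to admit the same improvement.

We show that it does not, and we determine what must replace it. For a fixed policy, essentially \eqref{eq:eps0} suffices. Under greedy control, the logarithm must be replaced by $\min\{S,KM\}$ after $K$ sweeps, up to logarithmic factors. With a smaller distortion, the iteration can converge to a critic that overestimates every represented quantile of its own policy between the levels $0.1$ and $0.9$. We also give lower bounds for arbitrary distortions and for all rules computed locally from the data. In particular, for $M=32$, the value used in \cite{Iwaki2026}, the error can remain constant until $N$ is of order $S$ at \emph{every} pair.

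The statistical theory of tabular DRL in \cite{Zhang2023,Cheng2026a,Cheng2026b} concerns a fixed policy. The guarantees for learned policies in \cite{Wang2023,Wan2026} are uniform over a policy class, whose log-cardinality is $S\log A$ in the tabular case. We know of no earlier result showing that a greedy quantile critic really incurs such a cost. Our instances exploit two known facts: greedy distributional backups are discontinuous \cite{Bellemare2017}, and quantile projection does not preserve means \cite{Rowland2019}. The attacks follow ideas from adaptive data analysis \cite{Dwork2015,Hardt2014,Steinke2015}, where an adversary asks the queries. Our contribution is to show that the backups of one stationary MDP can play that adversary, and to find the resulting rate.

\section{Preliminary}

\subsection{Distributional Reinforcement Learning}

We consider an MDP with $S$ states, $A$ actions and discount $\gamma$. For a deterministic policy $\pi$, let $\eta^\pi(s,a)$ be the law of the return from $(s,a)$. For a CDF $F$, write $F^{-1}(\tau)=\inf\{z:F(z)\ge\tau\}$. Let $[n]=\{1,\dots,n\}$. The symbols $c$ and $C$ denote positive absolute constants, sufficiently small and sufficiently large respectively.

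A critic is a table of atoms $\theta(s,a,m)$, $m\in[M]$, attached to the levels $\tau_m=(2m-1)/(2M)$. Its Bellman target has the CDF
\begin{equation}\label{eq:target}
F^{\pi,\theta}_{s,a}(z)=\E_{r,s'\mid s,a}\Bigl[\frac1M\sum_{j=1}^M\one\{r+\gamma\theta(s',\pi(s'),j)\le z\}\Bigr].
\end{equation}
The equations $\theta(s,a,m)=(F^{\pi,\theta}_{s,a})^{-1}(\tau_m)$ have a unique solution $\theta^\pi$ \cite{Dabney2018}. It is the critic that exact knowledge of the MDP gives for $\pi$.

\subsection{Offline Reinforcement Learning}

The dataset contains $N$ samples $(r,s')$ for each pair, all independent. Averaging over them in \eqref{eq:target} gives $\hat F^{\pi,\theta}_{s,a}$. \emph{Greedy DDE} is the tabular, quantile-projected iteration of \cite{Iwaki2026} with greedy control. It starts from $\theta_0=0$ and sets
\begin{equation}\label{eq:dde}
\begin{split}
\pi_k(s)&=\arg\max_a\textstyle\sum_m\theta_k(s,a,m),\\
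\theta_{k+1}(s,a,m)&=\hat F_{k,s,a}^{-1}(\tau_m)-\phi_k(s,a,\tau_m).
\end{split}
\end{equation}
Ties go to the lowest action index, and the subscript $k$ stands for $(\pi_k,\theta_k)$. We write $V_k(s,m)=\theta_k(s,\pi_k(s),m)$.

Up to the point at which the density is evaluated, the distortion suggested by \cite{Iwaki2026} is $\phi=\epsilon/f$ with $\epsilon=\epsilon_0$. The unknown factor $1/f$ is the derivative of the quantile function. Estimating it by a difference quotient gives the \emph{level shift}
\begin{equation}\label{eq:shift}
\theta_{k+1}(s,a,m)=\hat F_{k,s,a}^{-1}(\tau_m-\epsilon_m),\qquad 0\le\epsilon_m\le\epsilon,
\end{equation}
where we let the shift depend on the level. This rule needs no density. A similar shift is used for optimism in \cite{Keramati2020}. More generally, a run has \emph{width} $\epsilon$ if
\begin{equation}\label{eq:width}
\hat F_{k,s,a}^{-1}(\tau_m-\epsilon)\le\theta_{k+1}(s,a,m)\le\hat F_{k,s,a}^{-1}(\tau_m)\quad\text{for all }k,s,a,m.
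\end{equation}
Throughout, $\epsilon<1/(2M)$, so the atoms are finite and sorted.

A run is \emph{pessimistic for $K$ sweeps} if $\theta_{k+1}(s,a,m)\le F_{k,s,a}^{-1}(\tau_m)$ for all $k<K$ and all $s,a,m$. This is the inequality that \cite{Iwaki2026} derives for a fixed critic. A run \emph{overshoots by $\Delta$ from sweep $K$} if some pair $(s,a)$ satisfies
\begin{equation}\label{eq:over}
\theta_k(s,a,m)\ge\Delta+\max\bigl\{F_{k-1,s,a}^{-1}(\tau_m),\ \theta^{\pi_k}(s,a,m),\ F_{\eta^{\pi_k}(s,a)}^{-1}(\tau_m)\bigr\}
\end{equation}
for all $k\ge K$ and all $m$ with $\tau_m\in[0.1,0.9]$. The three benchmarks are the one-step target, the exact critic of the current policy, and the true return quantile of that policy. An overshoot therefore cannot be attributed to projection bias.

\section{Limits of Quantile Distortion}

\subsection{Analysis of Data Reuse}

We begin with what can be guaranteed. Proofs omitted from the text are in Appendix~\ref{app}.

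Suppose first that $\pi$ is fixed independently of the data. The update \eqref{eq:shift} is then monotone in $\theta$ and is a $\gamma$-contraction in the supremum norm. Take $\epsilon_m=\epsilon$. By Hoeffding's inequality at the deterministic points $\theta^\pi(s,a,m)$, the update maps $\theta^\pi$ to a table at most $\theta^\pi$, except with probability $MSAe^{-2N\epsilon^2}$. Iterating from $\theta^\pi$ proves the following.

\begin{proposition}[Fixed Policy]\label{prop:fixed}
Let $\pi_k\equiv\pi$ and $\epsilon_m=\epsilon\ge\sqrt{\log(MSA/\delta)/(2N)}$. With probability at least $1-\delta$, the iteration \eqref{eq:shift} converges to a table that is at most $\theta^\pi$.
\end{proposition}

This standard argument does not apply to a learned policy. For greedy control we have a weaker guarantee.

\begin{theorem}[Sufficient Shift]\label{thm:upper}
Let $K\in\mathbb N\cup\{\infty\}$ and
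\[
\epsilon_m=\epsilon\ge C\sqrt{\frac{\min\{S,\,KM\log(2NM)\}+\log(2SA/\delta)}{N}} .
\]
On every MDP, greedy DDE with \eqref{eq:shift} is pessimistic for $K$ sweeps with probability at least $1-\delta$.
\end{theorem}

The term $S$ comes from uniform convergence over all critics. The term $KM$ arises because the samples of a pair influence the run only through $M$ atoms per sweep.

\subsection{Lower Bound for Level Shifts}

Our main result is that neither term can be improved. All MDPs in Theorems~\ref{thm:main}--\ref{thm:local} have $A=4$, $\gamma=1/2$ and rewards in $[0,2]$.

\begin{theorem}[Necessary Shift]\label{thm:main}
Let $M\ge4$, $S,K\ge C$ and $d=\min\{S,KM\}$. There is an MDP with $S$ states such that the following holds for every $N\ge CM^4d$ and every level shift \eqref{eq:shift} with $\epsilon\le c\sqrt{d/N}$. With probability at least $1-Ce^{-cd}$, greedy DDE reaches a fixed point within $K$ sweeps and overshoots by $c\sqrt{d/N}$ from sweep $K$.
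\end{theorem}

Thus the choice \eqref{eq:eps0} fails with high probability as soon as $d\ge C\log(S/\delta)$. More data do not restore pessimism, because the same MDP works for all large $N$. For fixed $M$, taking $K=S$ and $N=\lceil CM^4S\rceil$ gives an overshoot that does not decrease with $S$. Adding a penalty $u$ common to all atoms changes no policy and lowers the atoms by at most $2u$. It therefore restores pessimism only if $u$ is itself of order $\sqrt{d/N}$.

The analysis in \cite{Iwaki2026} uses the true density and assumes smooth targets. The failure persists under either change.

\begin{proposition}[Variants]\label{prop:variants}
Consider the MDP and the parameters of Theorem~\ref{thm:main}. Each of the following holds with probability at least $1-Ce^{-cd}$.
\begin{enumerate}
\item[(i)] Let $\phi_k=\epsilon/f$, where $1/f$ is the left derivative of $F_{k,s,a}^{-1}$ at $\tau_m$. If $N$ is large enough in terms of $M$ and $d$, the run overshoots by $c\sqrt{d/N}$ from sweep $K$.
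\item[(ii)] Keep \eqref{eq:shift}, and add independent $\mathcal N(0,\sigma^2)$ noise to all rewards, so that every target has a smooth positive density. If $\sigma$ is small enough, then at some pair $\theta_K$ exceeds the true return quantiles of $\pi_K$ by $c\sqrt{d/N}$ at all $\tau_m\in[0.1,0.9]$.
\end{enumerate}
\end{proposition}

\subsection{Lower Bounds for General Distortions}

\subsubsection{Arbitrary distortions.}
With unlimited sweeps, no distortion improves on the level shift.

\begin{theorem}[All Distortions]\label{thm:all}
Let $M\ge4$, $S\ge C$ and $N\ge CM^4S$. There is an MDP with $S$ states such that, with probability at least $1-Ce^{-cS}$ over the data, every run of width $c\sqrt{S/N}$ overshoots by $c\sqrt{S/N}$ from sweep $2^S$.
\end{theorem}

Here $\phi_k$ may depend on the sweep, the whole dataset and the true MDP. For fixed $\delta$, the bound matches Theorem~\ref{thm:upper} with $K=\infty$ up to a constant factor.

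\subsubsection{Data-driven distortions.}
Call a rule \emph{local} if it computes $\phi_k(s,a,\cdot)$ from the samples of $(s,a)$, the current and past atoms of the next states in those samples, and an independent random seed. It may also use $k$, $(s,a)$ and the size parameters. Examples are bootstrap or variance estimates of the pair's own target and randomized penalties, clipped so that \eqref{eq:width} holds on all inputs. Local rules fail after polynomially many sweeps.

\begin{theorem}[Local Rules]\label{thm:local}
Let $M\ge4$, $N\ge CM^5$ and $S=K=\lceil N^C\rceil$. For every local rule of width $c/M^2$, there is an MDP with $S$ states on which greedy DDE overshoots by $c$ from sweep $K$ with probability at least $0.99$.
\end{theorem}

Hence, for fixed $M$, no local rule of width $\sqrt{\mathrm{polylog}(SK)/N}$ is pessimistic on all MDPs.

\section{Hard Instances}

\subsubsection{Setup.}
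The overshoot occurs at one state, the \emph{hub}. Its successors include \emph{probes}, which choose among gambles with almost equal means and different spreads. The remaining states watch the hub's atoms and find out which probes are over-represented in its samples. Those probes are then made to choose a narrow gamble, and the others a wide one. As a result, the data understate the probability of a low return at the hub.

Fix $\gamma=1/2$ and $M\ge4$. A sink pays $0$ forever, and every unspecified action pays $0$ and moves to the sink. Copies of the sink pad the number of states. At the \emph{constant state} $\langle v\rangle$, $v\in[0,1]$, action~1 pays $2v$ and moves to the sink. Moving to $\langle v\rangle$ is therefore worth $v$.

\paragraph{Slots.}
A slot is a law on next states, together with a range and a value. There are two kinds.
\begin{itemize}
\item The \emph{constant slot} $v$ moves to $\langle v\rangle$. Its range is $\{v\}$ and its value is $v$.
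\item A \emph{tap} on $(y,j)$ with range $[\underline v,\overline v]$ moves to $y$, $\langle\underline v\rangle$ and $\langle\overline v\rangle$ with probabilities $1/2$, $(1-\tau_j)/2$ and $\tau_j/2$. Its value at sweep $k$ is $V_k(y,j)/2$. The range is $[0,1/2]$ unless stated otherwise.
\end{itemize}
A \emph{slot action} pays $0$ and draws uniformly from a list of $M$ slots, in which each range ends no later than the next begins. We will see that its $m$-th atom copies the value of its $m$-th slot.

\paragraph{Gates.}
A state $y$ is \emph{on} at sweep $k$ if $V_k(y,M)=1$, and \emph{off} if $V_k(y,M)\le7/8$. Put $h=\lfloor M/2\rfloor-1$ and $\beta=h/M\in[1/5,1/2]$. A \emph{gate}
\[
(y_1:p_1;\ y_2:p_2;\ y_3:p_3;\ p_4),\qquad p_a\in[1/2,5/8],
\]
has up to three tests $y_a$, which correspond to actions $a\le3$, and a default action $a=4$. These are slot actions. The first slot is a tap on $(y_a,M)$ for a test, and the constant $1/2$ for the default. The other slots are the constants
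\[
p_a\ (h\text{ times}),\quad \tfrac34-\tfrac a{100},\quad \tfrac34\ (\text{only if $M$ is odd}),\quad \tfrac32-p_a\ (h\text{ times}).
\]
A \emph{logic gate} uses only the outputs $\on=1/2$ and $\off=5/8$. Every test is a logic gate or a comparator, defined below.

\paragraph{Hub and probes.}
Fix integers $L,n\ge1$, and put
\[
\lambda=\tfrac1{20},\quad w=\tfrac1{32(L+1)},\quad z_i=\tfrac14+iw,\quad I_\ell=[z_{2\ell},z_{2\ell+1}],\quad J=[z_2,z_{2L+1}].
\]
A probe is a gate whose outputs have the form $2z_{2j+1}$ with $0\le j\le L$. We call $j$ the \emph{position}, and we write positions in place of outputs. At the hub $x$, action~1 pays a uniform reward on $[0,w]$. Independently, it moves to each of $n$ probes with probability $\lambda/n$, and to each $\langle z_{2\ell}\rangle$, $\ell\in[L]$, with probability $(1-\lambda)/L$.

\paragraph{Comparators.}
A comparator for atom $m$ and reference $b\in[0,1]$ has two slot actions:
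\begin{align*}
\text{action 1:}&\quad \tfrac b4,\quad \tfrac14+\tfrac b4,\quad \tfrac12\ (M-4\text{ times}),\quad \tfrac78,\quad \tfrac78;\\
\text{action 2:}&\quad \text{tap on }(x,m),\quad \tfrac12\ (M-2\text{ times}),\quad 1.
\end{align*}
In a \emph{threshold} comparator, $b$ is a constant. A \emph{differential} comparator uses two relay states $x^0,x^1$, whose first actions pay $0$ and $1/2$ respectively and move to $x$. The first two slots of its action~1 are taps on $(x^0,m)$ and $(x^1,m)$, with ranges $[0,1/4]$ and $[1/4,1/2]$. Its reference at sweep $k$ is $b=V_{k-1}(x,m)$.

\subsubsection{Results.}
Let $\mathcal E$ be the event that the empirical transition law of every slot action is within total variation $1/(8M^2)$ of the true one. On this event, neither sampling noise nor distortion affects the gates.

\begin{lemma}[Exact Computation]\label{lem:exact}
With $S_0$ gates and comparators, $\Prob(\mathcal E^c)\le512S_0e^{-N/(32M^4)}$. On $\mathcal E$, consider any run of width $\epsilon<1/(8M^2)$. All gates and comparators are off at sweep~1, and the following hold for $k\ge1$.
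\begin{enumerate}
\item[(a)] The atoms of a slot action at sweep $k+1$ are its slot values at sweep $k$.
\item[(b)] At a gate, $\pi_{k+1}$ selects the first test that is on at sweep $k$, or the default if there is none.
\item[(c)] A comparator is on at sweep $k+1$ if $V_k(x,m)>b$, and is off otherwise.
\end{enumerate}
\end{lemma}

Let $P$ and $\hat P$ be the true and empirical next-state laws of $(x,1)$, and let $F_k$ and $\hat F_k$ be its targets. Define
\[
G(z)=\frac{P(\text{probes})}{M}+\sum_{\ell=1}^L\Prob\bigl(s'=\langle z_{2\ell}\rangle,\ r+z_{2\ell}\le z\bigr),
\]
and let $\hat G$ be its empirical version. The slope of $G$ is $(1-\lambda)/(Lw)\in[30,64]$ on each $I_\ell$, and zero elsewhere.

Let $U_\ell$ be the set of probes at positions below $\ell$ at sweep $k\ge2$. In the hub's target, the first atom of a probe contributes mass below $z_1$. Its next $h$ atoms contribute to $[z_{2j+1},z_{2j+2}]$, where $j$ is its position. The rest contribute above $z_{2L+2}=5/16$. Hence, almost surely,
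\begin{equation}\label{eq:hub}
F_k=G+\beta P(U_\ell),\qquad \hat F_k=\hat G+\beta\hat P(U_\ell)\qquad\text{on }I_\ell .
\end{equation}
If the probes in a set $U$ are at position $0$ and all others are at position $L$, we call $U$ the \emph{low set}. In that case \eqref{eq:hub} holds on all of $J$, with $U$ in place of $U_\ell$.

Put $\zeta=\max\{\|\hat G-G\|_\infty,|\hat P(\text{probes})-\lambda|\}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart1990} states that an empirical CDF has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. Apply it to the variable that equals $r+z_{2\ell}$ if $s'=\langle z_{2\ell}\rangle$, and $2$ if $s'$ is a probe. Since $\zeta$ is at most twice that error,
\begin{equation}\label{eq:dkw}
\Prob(\zeta>t)\le2e^{-Nt^2/2}.
\end{equation}

\begin{lemma}[Overshoot]\label{lem:over}
Under the conditions of Lemma~\ref{lem:exact}, suppose that the low set is $U$ from sweep $k_0\ge2$ on, and that
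\[
\kappa:=\beta\bigl(P(U)-\hat P(U)\bigr)-\zeta-\epsilon>0 .
\]
Then the run overshoots by $\kappa/64$ at $(x,1)$ from sweep $k_0+1$.
\end{lemma}

It remains to find such a set $U$. For Theorem~\ref{thm:main}, we swap the positions of two probes and observe which way an atom of the hub moves. This reveals which probe was sampled more often, and up to $M/2$ such tests run in parallel.

For the other two theorems, we take $L=1$ and use a \emph{controller}. This is a register of bits, initially zero, whose first $n$ bits specify the low set, together with a Boolean circuit of fan-in two. The circuit computes the next register from the current one and from threshold comparisons of one hub atom.

\begin{lemma}[Controllers]\label{lem:control}
A controller with $g$ nodes, including inputs, is implemented by an instance with $O(g)$ states. Under the conditions of Lemma~\ref{lem:exact}, the run proceeds in rounds of a fixed length $O(g)$. At a fixed sweep of each round, it reads the hub atom computed from the current low set, and it then updates the register.
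\end{lemma}

\section{Conclusion}

We determined how far the one-step confidence bound behind quantile distortion extends to an iteration that reuses its data. A shift of the same order suffices for evaluating a fixed policy. Under greedy control, the required shift is $\sqrt{\min\{S,KM\}/N}$ up to logarithmic factors, which separates quantile critics from scalar ones.

The lower bounds concern the iteration \eqref{eq:dde} on worst-case instances, and they do not apply to every offline algorithm. Indeed, Proposition~\ref{prop:fixed} gives a remedy: learn the policy on half of the data and evaluate its quantiles on the other half. We leave open the optimal width of randomized local rules for a given number of sweeps.

\begin{thebibliography}{99}
\bibitem{Agarwal2020} Agarwal, A., Kakade, S., Yang, L.F.: Model-based reinforcement learning with a generative model is minimax optimal. In: COLT (2020)
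\bibitem{Bellemare2017} Bellemare, M.G., Dabney, W., Munos, R.: A distributional perspective on reinforcement learning. In: ICML (2017)
\bibitem{Boneh2006} Boneh, D., Sahai, A., Waters, B.: Fully collusion resistant traitor tracing with short ciphertexts and private keys. In: EUROCRYPT (2006)
\bibitem{Cheng2026a} Cheng, Z., Peng, Y., Zhang, Z.: Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444 (2026)
\bibitem{Cheng2026b} Cheng, Z., Zhang, Z.: Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595 (2026)
\bibitem{Dabney2018} Dabney, W., Rowland, M., Bellemare, M.G., Munos, R.: Distributional reinforcement learning with quantile regression. In: AAAI (2018)
\bibitem{Dinur2003} Dinur, I., Nissim, K.: Revealing information while preserving privacy. In: PODS (2003)
\bibitem{Dwork2015} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Generalization in adaptive data analysis and holdout reuse. In: NeurIPS (2015)
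\bibitem{Hardt2014} Hardt, M., Ullman, J.: Preventing false discovery in interactive data analysis is hard. In: FOCS (2014)
\bibitem{Iwaki2026} Iwaki, R., Osogami, T.: Distorted distributional policy evaluation for offline reinforcement learning. arXiv:2601.01917 (2026)
\bibitem{Keramati2020} Keramati, R., Dann, C., Tamkin, A., Brunskill, E.: Being optimistic to be conservative: Quickly learning a CVaR policy. In: AAAI (2020)
\bibitem{Li2024} Li, G., Shi, L., Chen, Y., Chi, Y., Wei, Y.: Settling the sample complexity of model-based offline reinforcement learning. Ann. Statist. 52 (2024)
\bibitem{Littlestone1986} Littlestone, N., Warmuth, M.: Relating data compression and learnability. Technical report, UC Santa Cruz (1986)
\bibitem{Ma2021} Ma, Y.J., Jayaraman, D., Bastani, O.: Conservative offline distributional reinforcement learning. In: NeurIPS (2021)
\bibitem{Massart1990} Massart, P.: The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. Ann. Probab. 18 (1990)
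\bibitem{Rowland2019} Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M.G., Dabney, W.: Statistics and samples in distributional reinforcement learning. In: ICML (2019)
\bibitem{Steinke2015} Steinke, T., Ullman, J.: Interactive fingerprinting codes and the hardness of preventing false discovery. In: COLT (2015)
\bibitem{Vershynin2018} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\bibitem{Wan2026} Wan, Y., Li, Y., Wu, X.: Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620 (2026)
\bibitem{Wang2023} Wang, K., Zhou, K., Wu, R., Kallus, N., Sun, W.: The benefits of being distributional: Small-loss bounds for reinforcement learning. In: NeurIPS (2023)
\bibitem{Zhang2023} Zhang, L., Peng, Y., Liang, J., Yang, W., Zhang, Z.: Estimation and inference in distributional reinforcement learning. arXiv:2309.17262 (2023)
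\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
It suffices to show that $\hat F_{k,s,a}(z)\ge F_{k,s,a}(z)-\epsilon$ at each $z=F_{k,s,a}^{-1}(\tau_m)$. We treat the two terms of the minimum separately.

The sets $\{(r,s'):r\le u(s')\}$, $u\in\mathbb R^S$, have VC dimension at most $S$, since two points with the same $s'$ cannot be shattered. A class of VC dimension at most $S$ has expected uniform deviation at most $C\sqrt{S/N}$ \cite[Sect.~8.3]{Vershynin2018}. By the bounded differences inequality, the deviation exceeds its mean by $t$ with probability at most $e^{-2Nt^2}$. The integrand of \eqref{eq:target} is an average of indicators of such sets. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\sup_{\pi,\theta,z}\bigl|\hat F^{\pi,\theta}_{s,a}(z)-F^{\pi,\theta}_{s,a}(z)\bigr|\le C\sqrt{\frac SN}+\sqrt{\frac{\log(SA/\delta)}{2N}}\quad\text{for all }(s,a).
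\end{equation}

For the second term we use sample compression \cite{Littlestone1986}. Fix $(s,a)$ and $k<K$, and condition on the data of all other pairs. Each atom $\theta_j(s,a,m)$ with $1\le j\le k$ equals $r_i+\gamma V_{j-1}(s_i',m')$ for some $(i,m')\in[N]\times[M]$. Given a list $\omega$ of $kM$ such indices, replay the first $k$ sweeps, taking the atoms of $(s,a)$ from the list. The replay depends only on the at most $KM$ samples named in $\omega$. For some $\omega$ it is the actual run.

Fix $\omega$ and $m$, and condition also on the named samples. The replayed target $F$ and the point $z=F^{-1}(\tau_m)$ are now fixed. Hoeffding's inequality for the remaining samples gives $\hat F(z)\ge F(z)-KM/N-t$, except with probability $e^{-2Nt^2}$. There are at most $SA\cdot KM(NM)^{KM}$ choices of $(s,a,k,m,\omega)$. A union bound finishes the proof, because $\epsilon<1$ forces $KM/N\le\sqrt{KM/N}$ in this case. \qed
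\end{proof}

\subsection{Proof of Lemma \ref{lem:exact}}
\begin{proof}
A slot action has at most seven successors. Hoeffding's inequality for each of the $2^7$ sets of successors and each of at most $4S_0$ actions gives the probability bound.

By \eqref{eq:width}, every atom lies in the convex hull of the support of its empirical target. Thus $V_k(\langle v\rangle,\cdot)=2v$ for $k\ge1$, and by induction the atoms of all non-constant states lie in $[0,1]$. Unspecified actions have zero atoms. All slot actions have zero atoms at sweep~1, so gates and comparators start off. The target of a relay has $M$ equally weighted points, so
\[
V_k(x^i,m)=i/2+V_{k-1}(x,m)/2\qquad(i=0,1,\ k\ge1).
\]
Consequently, for $k\ge1$, the range of every tap on a state $y$ contains all of $V_k(y,\cdot)/2$.

(a) Let $v$ be the value of slot $m$. If this slot is a tap on $(y,j)$, its conditional mass strictly below $v$ is at most
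\[
\frac{1-\tau_j}{2}+\frac{j-1}{2M}=\frac12-\frac1{4M}.
\]
Its mass at or below $v$ is at least $(1-\tau_j)/2+j/(2M)=1/2+1/(4M)$. Both bounds also hold for a constant slot. Earlier slots lie at or below $v$, and later slots lie at or above $v$. So the true target $F$ satisfies
\begin{equation}\label{eq:margin}
F(v-)\le\tau_m-\frac1{4M^2},\qquad F(v)\ge\tau_m+\frac1{4M^2}.
\end{equation}
On $\mathcal E$, this gives $\hat F(v-)<\tau_m-\epsilon$ and $\hat F(v)\ge\tau_m$. Both ends of \eqref{eq:width} therefore equal $v$.

(b) The outputs $p_a$ cancel in the sum of the atoms. Up to a common constant, that sum is $1/2-a/100$ for a test that is on, $1/2-4/100$ for the default, and less than $7/16$ for a test that is off. The claim follows. The top atom of a logic gate is then $3/2-p_a\in\{1,7/8\}$, so the gate is on or off as its output prescribes.

(c) The sums for actions 1 and 2 are $(M+b)/2$ and $(M+V_k(x,m))/2$. Their top atoms are $7/8$ and $1$. \qed
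\end{proof}

\subsection{Proof of Lemma \ref{lem:over}}
\begin{proof}
Let $k>k_0$ and $F=F_{k-1}$, so that $F=G+\beta P(U)$ on $J$.

We first identify the benchmarks. By induction on the horizon, every return from a non-constant state lies in $[0,1]$. Hence the first slot of a probe yields a return of at most $1/2$, and under $\pi_k$ its other slots yield their constants. Likewise, by \eqref{eq:margin}, the atoms of a probe's chosen action in $\theta^{\pi_k}$ are a number at most $1/2$ followed by those constants. The derivation of \eqref{eq:hub} therefore applies also to $\eta^{\pi_k}(x,1)$ and to the target of $\theta^{\pi_k}$. All three CDFs agree on $J$.

Since $F(z_2)\le0.05$ and $F(z_{2L+1})\ge0.95$, their quantiles at levels in $[0.1,0.95]$ coincide and lie in $(z_2,z_{2L+1}]$. So each benchmark in \eqref{eq:over} equals $F^{-1}(\tau_m)$.

On $J$ we have $\hat F_{k-1}\le F-\kappa-\epsilon$. Also $\kappa\le\lambda/2$, so $\tau_m+\kappa<0.95$. Every $z\in J$ with $z<F^{-1}(\tau_m+\kappa)$ satisfies $\hat F_{k-1}(z)<\tau_m-\epsilon$. As $F$ is $64$-Lipschitz on $J$,
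\begin{equation}\label{eq:slack}
\theta_k(x,1,m)\ge\hat F_{k-1}^{-1}(\tau_m-\epsilon)\ge F^{-1}(\tau_m+\kappa)\ge F^{-1}(\tau_m)+\kappa/64 .
\end{equation}
This is the claimed overshoot. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We use $n=2LT$ probes $(\ell,t,\pm)$, where $\ell\in[L]$ and $t\in[T]$. The instance below has at most $C_1LT$ states for an absolute constant $C_1$. Choose
\[
L=\min\{\lfloor M/2\rfloor,\lfloor S/C_1\rfloor\},\qquad T=\min\{\lfloor(K-11)/2\rfloor,\lfloor S/(C_1L)\rfloor\}.
\]
Then $LT$ lies between a constant multiple of $d$ and $d$. Put $\rho=\sqrt{LT/N}$. By the choice of $c$ and $C$, we have $\rho\le10^{-3}/M^2$ and $\epsilon\le10^{-3}\rho$.

\paragraph{Data.}
Let $D_{\ell,t}=\hat P(\ell,t,+)-\hat P(\ell,t,-)$. We claim that, with probability at least $1-Ce^{-cd}$, the event $\mathcal E$ holds and
\begin{equation}\label{eq:data}
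\zeta\le10^{-3}\rho,\qquad \sum_{\text{probes }y}|\hat P(y)-P(y)|\le\rho,\qquad \sum_{\ell,t}|D_{\ell,t}|\ge0.1\rho .
\end{equation}
Lemma~\ref{lem:exact} and \eqref{eq:dkw} handle $\mathcal E$ and $\zeta$. The first sum has mean at most $\sqrt{\lambda n/N}\le\rho/2$.

For the second sum, $Y=ND_{\ell,t}$ is a sum of $N$ independent symmetric variables in $\{0,\pm1\}$. We have $\E Y^2=\mu:=N\lambda/(LT)\ge1$ and $\E Y^4\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives
\[
\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge\sqrt\mu/2 .
\]
So the second sum has mean at least $\sqrt\lambda\,\rho/2>0.11\rho$. Changing one sample changes either sum by at most $2/N$. The bounded differences inequality proves the claim, and we work on this event from now on.

\paragraph{Measurement.}
Call a configuration \emph{balanced} if each pair $(\ell,t,\pm)$ occupies the positions $\ell-1$ and $\ell$ in some order. Then $P(U_\ell)=\lambda(2\ell-1)/(2L)$, so $F_k$ on $I_\ell$ is the same for all balanced configurations. It increases over $I_\ell$ by $0.95/L\ge1.9/M$. Choose a level $\tau_{m_\ell}$ in $F_k(I_\ell)$ at distance at least $0.45/M$ from both ends.

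Since $\zeta+\rho+\epsilon<0.45/M$, in a balanced configuration the corresponding atom lies in $I_\ell$. By \eqref{eq:hub},
\begin{equation}\label{eq:read}
V_{k+1}(x,m_\ell)=\hat G^{-1}\bigl(\tau_{m_\ell}-\epsilon_{m_\ell}-\beta\hat P(U_\ell)\bigr).
\end{equation}
In the \emph{rest} configuration, every $(\ell,t,+)$ is at position $\ell-1$ and every $(\ell,t,-)$ is at position $\ell$. Fix $t$ and swap the pairs $(\ell,t,\pm)$ for all $\ell$ at once. Only the pair with index $\ell$ affects $U_\ell$, so the argument in \eqref{eq:read} increases by $\beta D_{\ell,t}$.

Almost surely all jumps of $\hat G$ have size $1/N$, and $\beta\ge1/5$. Hence the atom strictly increases if $D_{\ell,t}\ge5/N$, and strictly decreases if $D_{\ell,t}\le-5/N$.

\paragraph{Program.}
The clock consists of the logic gates
\[
o=(\on),\quad e_2=(o:\off;\ \on),\quad e_{j+1}=(e_j:\on;\ \off),\quad \bar e_{j+1}=(e_j:\off;\ \on),
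\]
for $2\le j\le2T+2$. By Lemma~\ref{lem:exact}, $e_j$ is on only at sweep $j$, and $\bar e_j$ is off only at sweeps $1$ and $j$. Let $q_\ell$ be the differential comparator for atom $m_\ell$. The remaining gates are
\begin{align*}
u_{\ell,t}&=(u_{\ell,t}:\on;\ \bar e_{2t+3}:\off;\ q_\ell:\on;\ \off),\\
\mathsf{end}&=(\mathsf{end}:\on;\ e_{2T+3}:\on;\ \off),\\
\mathsf{run}&=(\mathsf{end}:\off;\ \on),\\
u'_{\ell,t}&=(\mathsf{run}:\off;\ u_{\ell,t}:\on;\ \off),\\
(\ell,t,+)&=(u'_{\ell,t}:L;\ \mathsf{end}:0;\ e_{2t}:\ell;\ \ell-1),\\
(\ell,t,-)&=(u'_{\ell,t}:0;\ \mathsf{end}:L;\ e_{2t}:\ell-1;\ \ell).
\end{align*}
This MDP depends on neither $N$ nor the shifts.

The gate $\mathsf{end}$ is on exactly from sweep $2T+4$, and $u'_{\ell,t}$ is off through sweep $2T+5$. For $t\in[T]$, the probes are therefore at rest at sweep $2t$, and exactly the pairs with index $t$ are swapped at sweep $2t+1$. At sweep $2t+3$, the comparator $q_\ell$ reports whether $V_{2t+2}(x,m_\ell)>V_{2t+1}(x,m_\ell)$. The gate $u_{\ell,t}$ stores this report permanently, and $u'_{\ell,t}$ copies it from sweep $2T+6$ on.

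From sweep $2T+7$ on, there is thus a fixed low set $U$ with one probe from each pair. It contains the less frequently sampled probe whenever $|D_{\ell,t}|\ge5/N$. The atoms of the hub, the relays, the comparators and the gates that test the comparators become constant in the next four sweeps. All others are already constant, so $\theta_{2T+11}$ is a fixed point.

\paragraph{Overshoot.}
Since $P(U)=\lambda/2$, \eqref{eq:data} gives
\[
P(U)-\hat P(U)\ge\frac12\sum_{\ell,t}\Bigl(|D_{\ell,t}|-\frac{10}N\Bigr)-\zeta\ge0.05\rho-5\rho^2-\zeta\ge0.04\rho .
\]
Hence $\kappa\ge0.006\rho$, and Lemma~\ref{lem:over} completes the proof. \qed
\end{proof}

\subsection{Proof of Proposition \ref{prop:variants}}
\begin{proof}
(i) The proof of Lemma~\ref{lem:exact} uses only two facts about the hub's atoms: they are sorted, and they lie in $[0,1]$. While these hold, the true quantile function of every other pair is constant near each $\tau_m$, by \eqref{eq:margin} for slot actions and directly for the rest. So $\phi_k=0$ away from $(x,1)$.

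We check the two facts inductively. The hub's target is a mixture of uniform laws on intervals of length $w$, with weights at least $\lambda/(nM)$. Its density is thus at most $1/w$, and $\phi_k\le\epsilon nMw/\lambda$, which tends to zero as $N\to\infty$. Apply the argument for \eqref{eq:vc} to the $O(d)$ successors of the hub. With probability tending to one, $\|\hat F_k-F_k\|_\infty\le1/(8M)$ for all $k$. The numbers $0,\hat F_k^{-1}(\tau_1),\dots,\hat F_k^{-1}(\tau_M)$ are then at least $w/(4M)$ apart. Both facts follow for large $N$.

In balanced configurations, $\phi_k(x,1,\tau_{m_\ell})$ is the constant $\epsilon Lw/(1-\lambda)\le\epsilon/30$. It cancels in the comparisons, so the stored reports are those of the undistorted run. In the final configuration, the same constant is subtracted at all levels in $[0.1,0.9]$. The overshoot is at least $0.006\rho/64-\epsilon/30\ge c\rho$.

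(ii) Couple the noisy and noiseless datasets, and let $\sigma W$ be the largest absolute noise in the data. Along any fixed sequence of policies, the two iterations \eqref{eq:shift} differ by at most $2\sigma W$. There are finitely many sequences $\pi_0,\dots,\pi_K$, so the nonzero gaps between action sums in the corresponding noiseless tables have a positive minimum.

As $\sigma\to0$, with probability tending to one, the policies of the noisy run are therefore greedy for the noiseless run under some tie-breaking. The overshoot in Theorem~\ref{thm:main} holds for every tie-breaking. Indeed, tied greedy actions have identical atoms except at comparators, and there the bound on $\kappa$ used only strict comparisons.

Put $\kappa_0=0.006\rho$, and let $F$ be the noiseless return CDF of $\pi_K$ at $(x,1)$. By \eqref{eq:slack} and the Lipschitz bound, the noisy atom is at least
\[
F^{-1}(\tau_m+\kappa_0/2)+\kappa_0/128-2\sigma W .
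\]
The noise adds an independent $\mathcal N(0,4\sigma^2/3)$ variable to the return of any policy. So the true noisy quantile is at most $F^{-1}(\tau_m+\kappa_0/2)+o(1)$ as $\sigma\to0$, and the claim follows. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:control}}
\begin{proof}
NOT and OR are logic gates, so the circuit can be built from $O(g)$ of them. With constant inputs, it settles within $H_0=O(g)$ sweeps. Let $H=H_0+7$. Take the clock from the proof of Theorem~\ref{thm:main} up to $e_{H+1}$, and redefine $e_2=(e_{H+1}:\on;\ o:\off;\ \on)$. Now $e_j$ is on exactly at the sweeps $j,j+H,j+2H,\dots$

A memory cell with source $y$ and phase $j$, $3\le j\le H$, consists of
\[
y'=(\bar e_j:\off;\ y:\on;\ \off),\qquad y''=(y':\on;\ e_{j+1}:\off;\ y'':\on;\ \off).
\]
Two sweeps after each pulse of $e_j$, the gate $y''$ takes the status that $y$ had at the pulse. Otherwise it keeps its status.

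Store the comparator outputs in cells of phase $5$. Store the circuit outputs in cells of phase $H$, which form the register. Probe $i$ is $(\text{bit }i:0;\ 1)$. The register is constant on the sweeps $tH+2,\dots,(t+1)H+1$. The probes, the hub and the comparators follow it at sweeps $tH+3$, $tH+4$ and $tH+5$. The reading is stored by sweep $tH+7$, so the circuit has settled by sweep $(t+1)H$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
We use an exhaustive search, in the spirit of \cite{Dinur2003}. Take $L=1$ and $T=\lfloor S/C_2\rfloor$ pairs of probes, for a large absolute constant $C_2$. Put $\rho=\sqrt{T/N}$, so that $\epsilon\le10^{-3}\rho$. As before, $\mathcal E$ and \eqref{eq:data} hold with probability at least $1-Ce^{-cS}$. These events depend only on the data.

Every low set with one probe from each pair gives the same $F=G+\beta\lambda/2$ on $J$. Fix $\tau_m\in[0.1,0.9]$, and let $b\in J$ satisfy $F(b)=\tau_m+0.005\rho$. After an initial round, the controller enumerates these $2^T$ sets with a binary counter. It keeps forever the first set for which the reading $V$ of atom $m$ exceeds $b$. This takes $O(T)$ nodes.

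If $U$ contains the less frequently sampled probe of each pair, then $P(U)-\hat P(U)\ge0.049\rho$. Its empirical target satisfies
\[
\hat F(b)\le\tau_m+0.005\rho-0.0098\rho+\zeta<\tau_m-\epsilon ,
\]
so $V>b$ by \eqref{eq:width}. Hence the search stops within $O(T2^T)$ sweeps, which is before sweep $2^S$.

Let $U$ now be the set at which it stops. Then $\hat F^{-1}(\tau_m)\ge V>b$, so
\[
\tau_m>\hat F(b)\ge\tau_m+0.005\rho-\beta\bigl(P(U)-\hat P(U)\bigr)-\zeta .
\]
It follows that $\kappa\ge0.002\rho$, and Lemma~\ref{lem:over} applies. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
\begin{proof}
As in \cite{Hardt2014,Steinke2015}, we identify much of the sample and then query its complement. For the identification we adapt the hybrid tracing argument used in \cite{Boneh2006}. Take $L=1$ and $n=10N$, identify the probes with $[n]$, and fix $\tau_m\in[0.1,0.9]$. We may assume $\epsilon\le10^{-4}$. By \eqref{eq:dkw}, $\zeta\le10^{-4}$ except with probability $2e^{-cN}$.

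\paragraph{Queries.}
For any low set $U$, the reading $V$ lies in $(z_2,z_3]$ and satisfies $\hat F(V)\ge\tau_m-\epsilon$ and $\hat F(V-)\le\tau_m$. By \eqref{eq:hub} and the continuity of $G$,
\[
\bigl|(\tau_m-G(V))/\beta-\hat P(U)\bigr|\le5(\epsilon+\zeta)\le10^{-3}.
\]
Since $G$ is affine on $J$, a constant number of threshold comparators round this estimate to a multiple of $10^{-3}$ in $[0,1]$. The resulting \emph{answer} is within $0.002$ of $\hat P(U)$.

\paragraph{Program.}
Let $R=n^8$. Draw independent uniform coins $(i_t,\xi_t)\in[n]\times\{0,1\}$ for $t\in[R]$, and wire them into the circuit. The controller keeps a score for each probe, initially zero, and a set $B$, initially empty. Query $t$ uses the low set
\[
U_t=[i_t-1+\xi_t]\setminus B .
\]
On receiving the answer $\alpha_t$, it adds $X_t=(2\xi_t-1)\alpha_t\one\{i_t\notin B\}$ to the score of $i_t$. If that score exceeds $n^5$, it adds $i_t$ to $B$. After $R$ queries, it keeps the low set $U=[n]\setminus B$ forever.

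The circuit has size polynomial in $n$. By Lemma~\ref{lem:control}, at most $N^C$ states and sweeps are needed. We pad the instances so that the state set and the round length do not depend on the coins.

\paragraph{Analysis.}
Consider the idealized run in which all slot actions copy their slot values exactly. It equals the actual run on $\mathcal E$. Condition on the hub's data and on the seed of the rule.

The atoms of a probe are determined by the history of its own register bit. By locality, given the earlier coins, $\alpha_t=\psi_t(U_t)$ for a function $\psi_t$ that depends only on the sampled probes in its argument. Moreover, $|\psi_t(U')-\hat P(U')|\le0.002$ for every $U'\subseteq[n]$. For the current $B$ and every $i$,
\begin{equation}\label{eq:hybrid}
\E\bigl[X_t\one\{i_t=i\}\mid\text{past}\bigr]=\frac{\psi_t([i]\setminus B)-\psi_t([i-1]\setminus B)}{2n}.
\end{equation}
If $i$ was never sampled, the right side vanishes. Its score is then a martingale with increments at most $1$ in absolute value. By the maximal form of Azuma's inequality, no unsampled probe ever enters $B$, except with probability $ne^{-n^2/2}$. Thus $|B|\le N$ and $P(U)\ge0.9\lambda=0.045$.

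Summing \eqref{eq:hybrid} over $i$ gives
\[
\E[X_t\mid\text{past}]\ge\frac{\hat P([n]\setminus B)-0.004}{2n}.
\]
By Azuma's inequality, $\sum_tX_t\ge\sum_t\E[X_t\mid\text{past}]-n^5$, except with probability $e^{-n^2/8}$. Suppose that the final set has $\hat P(U)\ge0.02$. Since $B$ only grows, every conditional mean is then at least $0.008/n$, so $\sum_tX_t\ge0.008n^7-n^5$. But $\sum_tX_t$ is the sum of $n$ scores, each at most $n^5+1$. This is a contradiction for large $n$.

Hence $\hat P(U)<0.02$ and $\kappa\ge0.025/5-2\cdot10^{-4}>0.004$. Lemma~\ref{lem:over} gives a constant overshoot.

Finally, $N/M^4\ge N^{1/5}$, so $\Prob(\mathcal E^c)\le\mathrm{poly}(N)\,e^{-N^{1/5}/32}$ for every choice of coins. The total failure probability, averaged over the coins, is below $0.01$ for $N\ge CM^5$. Some fixed choice of coins therefore gives the required MDP. \qed
\end{proof}

\end{document}
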